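\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{defn}{Definition}
\newcommand{\cH}{\mathcal H}
\newcommand{\cC}{\mathcal C}
\newcommand{\ep}{\varepsilon}
\newcommand{\Ex}{\mathbb E}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Fq}{\mathbb F_q}
\newcommand{\Adv}{\operatorname{Adv}}

\begin{document}
\title{The Cost of Expressing Bias as a Hypothesis Space}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Baxter's model of bias learning, what is learnt from an environment of related tasks is a hypothesis space, and the capacity of that space bounds the number of examples needed for a novel task. This paper determines how large the capacity may have to be when the tasks are in fact easy. If there are $N$ possible inputs and every task can be learnt with $s$ mistakes, then listing everything the learner might output gives a perfect hypothesis space of log-capacity about $s\ln N$. It is shown that this bound is optimal, including its leading constant, even for spaces that need only beat the constant predictor by $N^{-o(1)}$ {\em on average over the environment}. It follows that the best advantage which spaces of pseudo-dimension $v\gg s$ can guarantee is $N^{-(1+o(1))s/v}$. A variant of Baxter's symmetric Boolean environment is also given in which one example determines every label, yet no internal representation, however large, allows the output networks to be small.
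\end{abstract}

\section{Introduction}
A learner that must generalise from a handful of examples needs a strong bias, and Baxter \cite{baxter} proposed that the bias be learnt from an environment of related tasks. In his model the thing learnt is a hypothesis space. He bounds the number of examples needed for each of $n$ tasks by $O(a+b/n)$, where $b$ pays for finding the space and $a$ for learning within it. More tasks remove the second term. The first is governed by the capacity of the space, and one might hope that for a well chosen space it comes down to the number of examples the tasks intrinsically require. Baxter reasons in this direction when he suggests that, if the theory describes people, the speed with which they learn words and faces is evidence that their task-specific ``output networks'' are small. Here I determine by how much that hope can fail.

The main idea is that a bias may consist in knowing how the labels of {\em two} inputs from the same task are related, and that such knowledge need not be expressible as a small set of functions of {\em one} input. Suppose, for instance, that every task is the parity of $k$ bits, but that each task has its own notation: at each position, two of the symbols $0,1,2$ stand for zero and one. Two inputs from one task have the same label exactly when they differ in an even number of positions, so a single example is enough. Nevertheless every hypothesis space that does noticeably better than guessing on these tasks has log-capacity proportional to $k$.

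In the rest of the paper I show that on $N$ inputs the worst-case loss is a factor of $(1+o(1))\ln N$, and I find the rate at which a space's advantage over guessing decays when its dimension is too small. The lower bounds hold even if the environment is known. They therefore apply to every hypothesis space family, every bias learner and any number of training tasks.

The closest earlier work is on extending a class of partial functions to a class of total ones. Alon, Hanneke, Holzman and Moran \cite{ahhm} found a learnable partial class all of whose extensions have VC dimension $(\ln N)^{1-o(1)}$, and Pabbaraju \cite{pabbaraju} improved this to $\Omega(\ln N)$. For classes with a constant mistake bound, Cheung et al.\ \cite{chhh} obtained $\Omega(\ln\ln N)$, Bourneuf, Kiladjian and Thomass\'e \cite{bkt} obtained unbounded dimension with one mistake, and \cite{graphs} obtains $\Omega(\ln N)$. These bounds require the space to fit every task exactly. The size of extensions with a small fraction of errors is studied in \cite{ahmw}. Baxter's model asks much less of a space, since it may be real-valued and is judged only by its average error, and I allow that error to be almost at chance. Lower bounds are also known for linear output networks \cite{bes,kms} and, through one-way communication \cite{knr}, for the cardinality of a space. Neither kind bounds the capacity of an arbitrary space.

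\section{Bias and Capacity}
\label{theory}
Let the input space $X$ have $N$ elements. A {\em task} is a distribution $P$ on $X\times\{0,1\}$, and an {\em environment} is a set of tasks with a probability measure $Q$ on it. A {\em hypothesis space} $\cH$ is a nonempty set of functions $h\colon X\to[0,1]$. As in \cite{baxter}, the error of a function on a task, and of a space on an environment, are
\[
E(h,P)=\Ex_{(x,y)\sim P}(h(x)-y)^2,\qquad
E^*(\cH,Q)=\Ex_{P\sim Q}\inf_{h\in\cH}E(h,P).
\]
The constant $\frac12$ has error $\frac14$ on every task, so I call
\[
\Adv(\cH,Q)=\tfrac14-E^*(\cH,Q)
\]
the {\em advantage} of $\cH$. Two more definitions are needed. The first is Baxter's measure of the complexity of a space, and the second is Littlestone's mistake bound \cite{littlestone}.

\begin{defn}
Let $d_P(h,h')=\Ex_P|(h(x)-y)^2-(h'(x)-y)^2|$. The {\em capacity} $\cC(\ep,\cH)$ is the least number such that, for every distribution $P$, that many $d_P$-balls of radius $\ep$ centred in $\cH$ suffice to cover $\cH$.
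\end{defn}

\begin{defn}
Consider a learner that keeps a list of examples, initially empty, predicts each label by a fixed rule from the list and the current input, and adds an example to the list whenever its prediction is wrong. An environment is {\em $s$-learnable} if some such learner makes at most $s$ mistakes on every sequence of examples taken from the support of any one task.
\end{defn}

Capacity is a worst case over distributions, and this definition holds the competing learner to a similar standard. If that learner cycles through $m$ random examples until it makes no more mistakes, its expected error is at most $s/(m+1)$, whatever the distribution on the support and whatever the size of $X$.\footnote{Run it on $m+1$ examples. Deleting an example that is never stored leaves the output unchanged, and the output is correct on that example. So at most $s$ of the $m+1$ leave-one-out predictions are wrong.}

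The following theorem says what it costs to replace such a learner by a hypothesis space. The first part is a known observation (see \cite{ahhm}), and the second shows that it cannot be improved. All proofs are in the appendix.

\begin{thm}
\label{main}
Let $N\ge3$, $s\ge1$ and $L\ge2$ be integers, and let $0<\eta\le\frac14$.
\begin{enumerate}
\item[(i)] Every $s$-learnable environment on $N$ inputs has a hypothesis space with $E^*(\cH,Q)=0$ and $\ln|\cH|\le s\ln(3N)$.
\item[(ii)] There is an $s$-learnable environment on $N$ inputs in which every hypothesis space with $\Adv(\cH,Q)\ge\eta$ satisfies
\[
\ln\cC\Big(\frac{\eta}{2L},\cH\Big)\ \ge\ s\left[\Big(1-\frac1L\Big)\ln N-8L\ln\frac{8Ls\ln N}{\eta}\right].
\]
\end{enumerate}
\end{thm}

Suppose that $s$ and $1/\eta$ are $N^{o(1)}$. With $L=2$ the lower bound is $(\frac12-o(1))s\ln N$, at scale $\eta/4$. If $L$ tends slowly to infinity it is $(1-o(1))s\ln N$, at the slightly finer scale $\eta/2L$. Thus a space that is barely better than guessing needs essentially the same log-capacity as the list of all the learner's outputs. Part (ii) also holds for Boolean spaces whose average misclassification rate is at most $\frac12-\eta$.

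The environment is built as follows. Let $q$ be a prime and let $T\subseteq\Fq$ have even size $K$. There is one task for each $L$-tuple $\theta=(\theta_1,\dots,\theta_L)$ of polynomials over $\Fq$ of degree at most $s$, and $Q$ is uniform. Each $\theta$ is assigned a sign function $\rho_\theta\colon T\to\{\pm1\}$ taking each value $K/2$ times, in such a way that different tasks have nearly uncorrelated signs. To draw an example of task $\theta$, choose $y$ by a fair coin, choose $t_1,\dots,t_L$ independently and uniformly from $\{t:\rho_\theta(t)=2y-1\}$, and set
\begin{equation}
\label{input}
x=x_\theta(t_1,\dots,t_L)=\big((t_1,\theta_1(t_1)),\dots,(t_L,\theta_L(t_L))\big)\in(T\times\Fq)^L.
\end{equation}

This environment is $s$-learnable. If the current input has the same $t_i$ as a stored example, for some position $i$, the learner copies that example's label, which is correct. So the stored examples have distinct values of $t_i$ at every position. If $s$ examples are stored and the current input matches none of them, then $s+1$ values of each $\theta_i$ are available. The learner interpolates $\theta$ and reads the correct label from $\rho_\theta(t_1)$. In the remaining case it predicts $0$, and this can be wrong at most $s$ times. When $s=1$, any one example determines all the labels.

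For the lower bound, a negative input is turned into a positive one by changing one position at a time. The intermediate inputs never occur in the task, but a hypothesis must assign them values. If it separates the two ends, then at some step it is correlated with $\rho_\theta$ on the $K$ inputs obtained by varying one position. Those same $K$ inputs arise from $q^{s(L-1)}$ tasks, and no function can be correlated with many of their signs. This is a hybrid argument. A related use of unlabelled inputs shared by two overlapping sets is made, for exact extensions, in \cite{graphs}.

It is essential that different tasks have different input distributions. If they all have the same one, an argument of Benedek and Itai \cite{bi} applies: draw $m$ inputs once, and let $\cH$ consist of the learner's outputs on the at most $2^m$ ways in which tasks label them. For some draw $E^*(\cH,Q)\le s/(m+1)$, with no dependence on $N$.

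\section{Internal Representations and Output Networks}
In Baxter's main application a space consists of the functions $g_w\circ f$, where $f$ is a shared {\em internal representation} and $g_w$ is an {\em output network} with $W_O$ weights. Let $f$ be completely arbitrary. Suppose that $w\in[-1,1]^{W_O}$ and that $|g_w-g_{w'}|\le\Lambda\|w-w'\|_\infty$ on the range of $f$. A grid on the weights gives $\cC(\ep,\cH)\le\lceil2\Lambda/\ep\rceil^{W_O}$. So in the environment of theorem \ref{main} with $L=2$, an advantage of $\eta$ requires
\[
W_O\ \ge\ \frac{(\frac12-o(1))\,s\ln N}{\ln\lceil8\Lambda/\eta\rceil},
\]
again for $s$ and $1/\eta$ of size $N^{o(1)}$. For fixed $\Lambda$ and $\eta$, tasks that can be learnt from one example may therefore need a number of output weights proportional to the number of bits in the input.

Threshold nodes and unbounded weights are not covered by that calculation, but they can be handled through the {\em pseudo-dimension} of $\cH$. This is the largest $v$ for which there are inputs $x_1,\dots,x_v$ and levels $r_1,\dots,r_v$ such that the events $h(x_i)>r_i$ occur in all $2^v$ combinations as $h$ ranges over $\cH$. Haussler \cite{haussler} proved that an $\ep$-separated subset of such a space, in $L^1$ of any distribution, has at most $e(v+1)(2e/\ep)^v$ members. Since $d_P(h,h')\le2\Ex_P|h-h'|$,
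\begin{equation}
\label{packing}
\cC(\ep,\cH)\le e(v+1)(4e/\ep)^v .
\end{equation}
Threshold networks have $v=O(W_O\ln W_O)$ \cite{bh}, so for them a fixed advantage requires $W_O\ln W_O=\Omega(s\ln N)$.

One can also fix the dimension and ask how much advantage is left. The next theorem gives the exponent, asymptotically in $v/s$.

\begin{thm}
\label{law}
Fix integers $s\ge1$ and $v\ge400s$, and put $\xi=\sqrt{s/v}$. The following hold for all sufficiently large $N$.
\begin{enumerate}
\item[(i)] Every $s$-learnable environment on $N$ inputs has a hypothesis space of pseudo-dimension at most $v$ with
\[
\Adv(\cH,Q)\ge N^{-(1+4\xi)s/v}.
\]
\item[(ii)] There is an $s$-learnable environment on $N$ inputs in which every hypothesis space of pseudo-dimension at most $v$ has
\[
\Adv(\cH,Q)\le N^{-(1-18\xi)s/v}.
\]
\end{enumerate}
\end{thm}

The space in part (i) is a crude one. Each of its functions copies an output of the learner on a small random set of inputs and answers $\frac12$ everywhere else. By part (ii), in the worst case no representation with output networks of the same dimension achieves a substantially better exponent.

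\section{Example: Shifted Symmetric Boolean Functions}
The environment of section \ref{theory} was designed to give the sharp constant. The same behaviour appears after a small change to Baxter's experiment. His tasks were the fourteen non-constant functions of the number of ones in a binary input, that number being restricted to four values, and his network learnt a representation that counts the ones.

Let $u\in\{0,1\}^k$ have $|u|$ ones, and let $\psi$ be one of the fourteen non-constant Boolean functions on $\Z_4$. The change is that each task has an {\em offset} $c\in\Z_3^k$, and its examples are
\[
x=c+u\in\Z_3^k,\qquad y=\psi(|u|\bmod4).
\]
Thus $N=3^k$. Write $Q_\psi$ for the environment in which $c$ is uniform and, within each task, $u$ is uniform.

The offsets are no obstacle to learning. If $x=c+u$ and $x'=c+u'$, then $x_i-x'_i$, read as an element of $\{-1,0,1\}$, equals $u_i-u'_i$. So $|u|-|u'|$ can be computed from the two inputs in $O(k)$ operations, without knowing $c$. A learner that stores at most one example of each residue makes at most four mistakes, whatever $c$, $\psi$ and the distribution of $u$ may be. For parity and its complement, any one example is enough.

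For hypothesis spaces the offsets matter a great deal, even if $\psi$ is known. Let $\bar\psi$ be the mean of the four values of $\psi$, regarded as a constant function.

\begin{thm}
\label{sym}
Let $r$ be an integer with $1\le r\le k/512$. If $\log_2\cC(8^{-r},\cH)\le k/256$, then for each of the fourteen functions $\psi$,
\[
E^*(\cH,Q_\psi)\ \ge\ E^*(\{\bar\psi\},Q_\psi)-2^{2-r}.
\]
In particular, a space of pseudo-dimension $v\ge1$ improves on a constant by at most $8\cdot2^{-k/(2304v)}$.
\end{thm}

So the parity environment alone displays the decay $N^{-\Omega(1/v)}$ for all $v$ at once. A threshold output network that fits it must have $\Omega(k/\ln k)$ weights, on top of any representation. On the other hand $O(k)$ weights suffice on the raw input, with each symbol coded by three indicator bits: decode each $u_i$ with one node and combine the results in a tree of exclusive-ors. The best representation therefore saves at most a logarithmic factor. The mismatch between the two moduli is what causes this. Had the labels depended on $|u|\bmod3$, the single feature $\sum_ix_i\bmod3$ would have been a perfect representation.

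It might be suspected that capacity is simply too pessimistic, and that a finer analysis would show the empirical error to be reliable with few examples. To rule this out, let $e_i$ be the $i$th unit vector and define an environment $Q'$ as follows. Choose $z\in\Z_3^k$, $w\in\{1,2\}$ and $y\in\{0,1\}$ uniformly, and let the task be uniform on the $k$ examples $(z+we_i,y)$. These are again shifted parity or complemented parity tasks, with $|u|=1$ when $w=1$ and $|u|=k-1$ when $w=2$. So the same one-example learner solves them. Write $\hat E(h,D)$ for the mean squared error of $h$ on a training set $D$.

\begin{thm}
\label{dev}
Let $\psi$ be parity, and suppose that $\Adv(\cH,Q_\psi)\ge\eta>0$ and $k\ge64/\eta^2$. Draw $P_1,\dots,P_n$ from $Q'$, and draw a training set $D_i$ of $m$ examples from each $P_i$. Then for all $n$ and $m$,
\[
\Ex\sup_{h_1,\dots,h_n\in\cH}\left|\frac1n\sum_{i=1}^n\big(\hat E(h_i,D_i)-E(h_i,P_i)\big)\right|\ \ge\ \frac{\eta}{16}\sqrt{\frac{k}{k+3m}}.
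\]
\end{thm}

The supremum on the left is the quantity that Baxter's bound on $m$ is meant to control. To bring its mean below $\ep\le\eta/32$ takes $m\ge\eta^2k/(1024\ep^2)$ examples per task, however large $n$ is. The order $k/\ep^2$ is attained, by Hoeffding's inequality, on the space of the at most $2\cdot3^k$ outputs of the one-example learner. Thus the equal mixture of $Q_\psi$ and $Q'$ is an environment learnt exactly from one example, in which any $a+b/n$ guarantee of this kind, for any family containing a good space, has $a=\Omega(k/\ep^2)$. The theorem concerns guarantees that hold throughout $\cH$. It does not prevent a learner from using further knowledge to choose within $\cH$, but that knowledge is then a bias which the space does not express.

\section{Conclusion}
I have shown that expressing the bias of an $s$-learnable environment as a hypothesis space can require log-capacity $(1-o(1))s\ln N$, even for an average error close to chance, and that this is the worst possible. The term in Baxter's bound that survives as $n\to\infty$ therefore cannot in general be reduced to the number of examples that the tasks require, and fast learning does not imply small output networks. In both of the one-example environments above, the bias is instead a function of pairs of inputs, like the invariance networks of Thrun and Mitchell \cite{tm}. The exact exponent in theorem \ref{law} for a fixed ratio $v/s$ remains open.

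\appendix
\section{Proofs}
Two facts are used throughout. First, put $F=2h-1$. Then
\begin{equation}
\label{corr}
(h(x)-y)^2=\tfrac14\big(F(x)-(2y-1)\big)^2\ \ge\ \tfrac14-\tfrac12F(x)(2y-1).
\end{equation}
So if $\Adv(\cH,Q)\ge\eta$, the supremum of the correlation $\Ex_Q\Ex_P F(x)(2y-1)$, over all ways of selecting one hypothesis for each task, is at least $2\eta$. The same is true of a Boolean space with average misclassification rate at most $\frac12-\eta$.

Second, if $x$ has distribution $\mu$ and $y$ is an independent fair coin, then
\[
d_P(h,h')=\tfrac12\Ex_\mu\Big[|h-h'|\big((h+h')+(2-h-h')\big)\Big]=\Ex_\mu|h-h'|.
\]
Hence for every $\mu$ the space $\cH$ has an $\ep$-cover in $L^1(\mu)$ with at most $\cC(\ep,\cH)$ centres.

\subsection{Proof of theorem \ref{main}}
(i) Let $\cH_0$ consist of the learner's prediction functions for all lists of at most $s$ examples. There are at most $(2N+1)^s\le(3N)^s$ of them. Given a task, keep presenting an example from its support on which the learner is wrong. After at most $s$ steps no such example remains, and the current function has error zero.

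\medskip\noindent
(ii) {\em Parameters.} Put $\ep=\eta/(2L)$, and let $K$ be the least even integer with $K\ge32(s+1)\ep^{-4}\ln N$. Then
\[
2K\le256\,s\,\ep^{-4}\ln N\le(8Ls\ln N/\eta)^4,
\]
so it suffices to prove
\begin{equation}
\label{goal}
\ln\cC(\ep,\cH)\ge s\big[(1-1/L)\ln N-2L\ln(2K)\big].
\end{equation}
If $N^{1/L}<2K^2$ the right side is negative and any $s$-learnable environment will do. Otherwise Bertrand's postulate gives a prime $q$ with
\[
K\le \frac{N^{1/L}}{2K}<q\le\frac{N^{1/L}}K .
\]
Use the environment \eqref{input}. It has $(Kq)^L\le N$ inputs, and unused inputs can be added to make the number exactly $N$. It has $q^{(s+1)L}\le N^{s+1}$ tasks.

\medskip\noindent
{\em The signs.} For functions on $T$ write $\langle A,B\rangle=K^{-1}\sum_tA(t)B(t)$. Split $T$ into $K/2$ pairs. Independently for each $\theta$ and each pair, give the two members opposite signs in a random order. For $\theta\ne\theta'$ the product $\langle\rho_\theta,\rho_{\theta'}\rangle$ is the mean of $K/2$ independent signs. By Hoeffding's inequality it exceeds $\ep^2/2$ with probability at most $e^{-K\ep^4/16}\le N^{-2(s+1)}$. By a union bound the signs can be fixed so that
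\[
\langle\rho_\theta,\rho_{\theta'}\rangle\le\ep^2/2\qquad\text{for all }\theta\ne\theta'.
\]
The usual proof of the Johnson bound now shows that
\begin{equation}
\label{johnson}
\#\{\theta:\langle\rho_\theta,B\rangle>\ep\}\le2/\ep^2\qquad\text{for every }B\colon T\to[-1,1].
\end{equation}
Indeed, if there are $M$ such $\theta$ and $S$ is the sum of their sign functions, then $M^2\ep^2\le\langle S,B\rangle^2\le\langle S,S\rangle\le M+M^2\ep^2/2$.

\medskip\noindent
{\em The hybrids.} Select any $h_\theta\in\cH$ for each task, and put $F_\theta=2h_\theta-1$. For $0\le j\le L$ let
\[
\mu_j=\Ex\,F_\theta\big(x_\theta(t_1,\dots,t_L)\big).
\]
Here $\theta$ is uniform and, given $\theta$, the $t_i$ are independent, uniform on $\rho_\theta^{-1}(1)$ for $i\le j$ and uniform on $\rho_\theta^{-1}(-1)$ for $i>j$. The correlation of the selection is $(\mu_L-\mu_0)/2$.

Fix $j\ge1$. Let $\Omega$ be the set of tuples $\omega=(\theta,(t_i)_{i\ne j})$ with $\rho_\theta(t_i)=1$ for $i<j$ and $\rho_\theta(t_i)=-1$ for $i>j$, so that
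\[
|\Omega|=q^{(s+1)L}(K/2)^{L-1}.
\]
For $\omega\in\Omega$ define a map $\pi_\omega\colon T\to X$ by
\[
\pi_\omega(t)=x_\theta(t_1,\dots,t_{j-1},t,t_{j+1},\dots,t_L).
\]
Because $\rho_\theta$ takes each value equally often,
\begin{equation}
\label{step}
\mu_j-\mu_{j-1}=2\,\Ex_{\omega\in\Omega}\langle\rho_\theta,F_\theta\circ\pi_\omega\rangle.
\end{equation}
Call $\omega$ {\em heavy} if this inner product exceeds $3\ep$.

\medskip\noindent
{\em Counting heavy tuples.} The map $\pi_\omega$ is determined by the polynomial $\theta_j$ and the $L-1$ pairs $(t_i,\theta_i(t_i))$. So at most $q^{s+1}(Kq)^{L-1}$ different maps occur. Fix one of them, $\pi$, and take an $\ep$-cover of $\cH$ in $L^1$ of the uniform distribution on $\pi(T)$, with at most $C=\cC(\ep,\cH)$ centres. Suppose that $\omega$ is heavy and $\pi_\omega=\pi$, and let $h$ be a centre within $\ep$ of $h_\theta$. Then
\[
\langle\rho_\theta,(2h-1)\circ\pi\rangle>3\ep-2\ep=\ep.
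\]
By \eqref{johnson} there are at most $2C/\ep^2$ possibilities for $\theta$, and $\theta$ and $\pi$ together determine $\omega$. The fraction of heavy tuples is therefore at most
\[
\frac{q^{s+1}(Kq)^{L-1}\cdot2C/\ep^2}{q^{(s+1)L}(K/2)^{L-1}}=\frac{2^LC}{\ep^2q^{s(L-1)}}=:\gamma .
\]
Every inner product in \eqref{step} is at most $1$, so $\mu_j-\mu_{j-1}\le2(3\ep+\gamma)$. Summing over $j$, every selection has correlation at most $L(3\ep+\gamma)$. By \eqref{corr} this is at least $2\eta=4L\ep$. Hence $\gamma\ge\ep$, that is,
\[
C\ge\ep^3\,2^{-L}q^{s(L-1)}.
\]
Finally, $\ln q\ge L^{-1}\ln N-\ln(2K)$ and $L\ln2+3\ln(1/\ep)\le(L+1)\ln(2K)$. Together these give \eqref{goal}. \qed

\subsection{Proof of theorem \ref{law}}
(i) Take $\cH_0$ from theorem \ref{main}(i). Put
\[
M=(3N)^s,\qquad \ell=v-\lfloor\sqrt v\rfloor,\qquad J=2^{v+1-\ell},\qquad p=(MN^{1/v})^{-1/\ell}.
\]
Since $v\ge400$, we have $J\ge2^{\sqrt v}\ge(v+1)^2$. Also $\ell\ge v(1-\xi)$ and $\xi\le1/20$. So $p$ is a constant multiple of $N^{-\alpha}$, where
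\[
\alpha=\frac{s+1/v}{\ell}\le\frac sv\cdot\frac{1+\xi}{1-\xi}\le(1+3\xi)\frac sv<1.
\]
Independently for each $h\in\cH_0$ and $x\in X$, {\em keep} the value $h(x)$ with probability $p$ and otherwise replace it by $\frac12$. Let $\cH$ be the resulting space.

For each task fix in advance a member of $\cH_0$ with error zero. Let $Z$ be the probability, over a random task and a random input from it, that the value of this member is kept. Then $\Adv(\cH,Q)\ge Z/4$. Since $0\le Z\le1$ and $\Ex Z=p$, we have $Z\ge p/2$ with probability at least $p/2$.

Suppose that $v+1$ inputs, with their levels, witness a pseudo-dimension greater than $v$. At each input, one of the two outcomes of the comparison excludes the value $\frac12$. Prescribe that outcome at the first $\ell$ inputs and let the other outcomes vary. This gives $J$ distinct members of $\cH_0$, all of which are kept at the same $\ell$ inputs. The probability that such members and inputs exist is at most
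\[
N^\ell(Mp^\ell)^J=N^{\ell-J/v}\le N^{-2},
\]
which is less than $p/2$ for large $N$. So some outcome has pseudo-dimension at most $v$ and advantage at least $p/8$. For large $N$ this is at least $N^{-(1+4\xi)s/v}$.

\medskip\noindent
(ii) Put $\beta=(1-18\xi)s/v$, and apply theorem \ref{main}(ii) with $\eta=N^{-\beta}$ and $L=\lceil1/\xi\rceil\le2/\xi$. Then $1/L\le\xi$ and $8L\beta\le16\xi$. So any space with advantage at least $\eta$ has
\[
\ln\cC(\eta/2L,\cH)\ge s(1-17\xi-o(1))\ln N
\]
as $N\to\infty$. If its pseudo-dimension were at most $v$, then \eqref{packing} would bound the left side by $(\beta v+o(1))\ln N=s(1-18\xi+o(1))\ln N$. This is impossible for large $N$. \qed

\subsection{Proof of theorem \ref{sym}}
{\em An identity.} Let $\zeta\ne1$ be a fourth root of unity, so that $\zeta^3\ne1$, and put
\[
(\lambda_0,\lambda_1,\lambda_2)=\frac{(1+\zeta^3,\ 2\zeta,\ 2\zeta^2)}{1-\zeta^3}.
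\]
For $\zeta=-1$ this is $(0,-1,1)$, and in all three cases $\sum_w|\lambda_w|\le1+2\sqrt2<4$. For any function $\phi$ on $\Z_3$,
\begin{equation}
\label{one}
\phi(0)+\zeta\phi(1)=\sum_{w\in\Z_3}\lambda_w\big(\phi(w)-\zeta\phi(w+1)\big),
\end{equation}
because $\lambda_0-\zeta\lambda_2=1$, $\lambda_1-\zeta\lambda_0=\zeta$ and $\lambda_2-\zeta\lambda_1=0$.

For an $r$-element set $I$ of coordinates, let $\chi_I(u)=(-1)^{\sum_{i\in I}u_i}$. For $w\in\Z_3^r$, let $w_I\in\Z_3^k$ have the entries of $w$, in order, on $I$ and zeros elsewhere. Let $(F_c)_{c\in\Z_3^k}$ be any real functions on $X$. Apply \eqref{one} to $u\mapsto F_c(c+u)$ in each coordinate of $I$, and average over $c$ and $I$. Then substitute $z=c+u$, which is uniform and independent of $u$. The result is
\begin{equation}
\label{many}
\Ex_{c,u}\,\zeta^{|u|}F_c(c+u)=\sum_{w\in\Z_3^r}\lambda_{w_1}\cdots\lambda_{w_r}\,\Ex_{z,u}\Big[\zeta^{|u|}\,\Ex_I\,\chi_I(u)F_{z-u}(z+w_I)\Big].
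\end{equation}
On the right, the inputs $z+w_I$ do not depend on $u$, so one cover can be used for all $u$.

\medskip\noindent
{\em Bounding the right side.} Select any $h_c\in\cH$ for each offset, and put $F_c=h_c-\bar\psi$, so that $|F_c|\le1$. Fix $z$ and $w$. Take an $8^{-r}$-cover of $\cH$ in $L^1$ of the distribution of $z+w_I$, where $I$ is uniform, with $C\le2^{k/256}$ centres. To each centre $h$ associate the polynomial
\[
p_h(u)=\Ex_I\,\chi_I(u)\big(h(z+w_I)-\bar\psi\big).
\]
It has degree at most $r$, and by orthogonality of the $\chi_I$,
\[
\|p_h\|_2\le\binom kr^{-1/2}\le(r/k)^{r/2}.
\]
I now use hypercontractivity, much as it is used for random access codes in \cite{brw}. Bonami's inequality \cite[Theorem 9.21]{odonnell} states that $\|p\|_t\le(t-1)^{r/2}\|p\|_2$ for all real $t\ge2$ and all polynomials $p$ of degree at most $r$ in uniform bits. With $t=k/(256r)\ge2$ it gives
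\[
\Ex_u\max_h|p_h(u)|\le C^{1/t}\max_h\|p_h\|_t\le2^r(tr/k)^{r/2}=8^{-r}.
\]
Replacing $h_{z-u}$ by its nearest centre changes the inner average in \eqref{many} by at most $8^{-r}$. Therefore
\begin{equation}
\label{char}
\big|\Ex_{c,u}\,\zeta^{|u|}F_c(c+u)\big|\le4^r\cdot2\cdot8^{-r}=2^{1-r}.
\end{equation}

\medskip\noindent
{\em From correlation to error.} The Fourier expansion on $\Z_4$ gives $y-\bar\psi=\sum_{\zeta\ne1}\hat\psi(\zeta)\zeta^{|u|}$. The squared moduli of the three coefficients sum to $\bar\psi(1-\bar\psi)\le\frac14$, so their moduli sum to less than $1$. Since
\[
(h_c(x)-y)^2\ge(y-\bar\psi)^2-2F_c(x)(y-\bar\psi),
\]
the first assertion follows from \eqref{char}.

For the second, \eqref{packing} gives $\log_2\cC(8^{-r},\cH)\le9vr$ whenever $v,r\ge1$. Take $r=\lfloor k/(2304v)\rfloor$. If $r\ge1$ the first assertion applies, and if $r=0$ the claimed bound exceeds $1$. \qed

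\subsection{Proof of theorem \ref{dev}}
For the task $P$ of $Q'$ given by $(z,w,y)$, put $\ell_h(i)=(h(z+we_i)-y)^2$ and
\[
R(P)=\Ex_\sigma\sup_{h\in\cH}\Big|\frac1k\sum_{i=1}^k\sigma_i\ell_h(i)\Big|,
\]
where the $\sigma_i$ are independent uniform signs. Apply \eqref{many} with $r=1$, $\zeta=-1$ and $F_c=2h_c-1$, writing $\sigma_i=(-1)^{u_i}$. Together with \eqref{corr} this gives
\[
2\eta\le\sum_{w\in\{1,2\}}\Ex_{z,\sigma}\sup_{h\in\cH}\Big|\frac1k\sum_i\sigma_i\big(2h(z+we_i)-1\big)\Big|.
\]
As $2h-1=h^2-(h-1)^2$, the right side is at most $4\,\Ex_{P\sim Q'}R(P)$. Hence $\Ex_{P\sim Q'}R(P)\ge\eta/2$.

Fix $P$ and some $h_0\in\cH$. Let $\phi_h$ be $\ell_h-\ell_{h_0}$ with its mean over $i$ subtracted. Both $\ell_{h_0}$ and that mean are bounded by $1$ in absolute value, so
\[
R'(P):=\Ex_\sigma\sup_h\Big|\frac1k\sum_i\sigma_i\phi_h(i)\Big|\ge R(P)-\frac2{\sqrt k}.
\]
Since $k\ge64/\eta^2$, it follows that $\Ex_{P\sim Q'}R'(P)\ge\eta/4$.

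A training set $D$ from $P$ is given by independent uniform indices $i_1,\dots,i_m$. Let $V(D)$ be the supremum minus the infimum of $\hat E(h,D)-E(h,P)$ over $\cH$. Comparing $h$ with $h_0$ shows that $V(D)\ge\sup_h|m^{-1}\sum_j\phi_h(i_j)|$. For centred functions, inserting independent signs $\tau_j$ into such a sum at most doubles the expected supremum \cite[Lemma 6.3]{lt}. Thus
\[
\Ex V(D)\ge\frac1{2m}\Ex\sup_h\Big|\sum_{i=1}^kS_i\phi_h(i)\Big|,\qquad\text{where }S_i=\sum_{j:\,i_j=i}\tau_j.
\]
The vector $(S_i)$ has the same distribution as $(\sigma_i|S_i|)$, with $\sigma$ independent of $S$. So by Jensen's inequality, applied for each fixed $\sigma$,
\[
\Ex V(D)\ge\frac k{2m}\,\Ex|S_1|\;R'(P).
\]
Put $\nu=m/k$. Then $\Ex S_1^2=\nu$ and $\Ex S_1^4\le\nu+3\nu^2$, and H\"older's inequality gives
\[
\Ex|S_1|\ge\frac{(\Ex S_1^2)^{3/2}}{(\Ex S_1^4)^{1/2}}\ge\frac{\nu}{\sqrt{1+3\nu}}.
\]
Averaging over $P$ we obtain $\Ex V(D)\ge\eta/(8\sqrt{1+3\nu})$.

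Finally, $h_1,\dots,h_n$ are chosen separately. So the supremum and the infimum of the signed average in the theorem differ by $n^{-1}\sum_iV(D_i)$, and the supremum of its absolute value is at least half of that. Taking expectations completes the proof. \qed

\end{document}
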